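# Sharp logarithmic error bounds for an elliptic boundary control problem with a supremum-norm functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremum-norm Neumann control problem of Grund and Rösch on the unit square, with control bounds but without control cost or state constraints. For $C^2$ targets the optimal control is unique. If the target is not attainable, their finite element scheme approximates the optimal state with error $O(|\log h|^{-1})$ away from the corners and $O(|\log h|^{-1/2})$ uniformly. In the worst case over a $C^r$ ball, no deterministic algorithm using polynomially many point values of the target achieves a better order at any boundary point. We also construct a rational target whose optimal control is zero. On every sufficiently fine mesh, its discrete optimal controls are bang-bang outside $O(|\log h|)$ edges. The state error near the sides has exact order $|\log h|^{-1}$, although the error in the optimal value is $O(h^2)$.

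**Keywords:** optimal control, supremum norm, finite elements, lower bounds, unique continuation

**AMS subject classification:** 49K35, 49K40, 49M25, 65N15

## 1 Introduction

Let $\Omega=(0,1)^2$ have boundary $\Gamma$, and let $y_u$ solve
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\Gamma .$$
With $U_{ad}=\{u\in L^\infty(\Gamma):|u|\le1\}$, our subject is the problem

$$(\mathcal P)\qquad\text{Minimize } J(u)=\|y_u-y_d\|_{C(\overline\Omega)},\quad u\in U_{ad}.$$

We write $\bar\delta$ for its value, $\bar u$ for a solution and $\bar y=y_{\bar u}$.

Let $V_h$ be the bilinear finite element space on the uniform grid of width $h=1/N$. Let $U_h$ be its trace space and $S_hu\in V_h$ the Galerkin approximation of $y_u$. The discrete problem is

$$(\mathcal P_h)\qquad\text{Minimize }\max_{x\text{ a node}}|S_hu(x)-y_d(x)|,\quad u\in U_h\cap U_{ad}.$$

Its value is $\delta_h$. We denote any of its solutions by $u_h$ and put $y_h=S_hu_h$.

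These are the problems of Grund and Rösch [10] on the domain of their computations, with control cost $\kappa=0$ and no state constraints. Both of their linear programs are then equivalent to $(\mathcal P_h)$. Their preprint asserts uniqueness for $\kappa>0$ and leaves the error analysis open. Its Table 1 suggests that the values converge with order $h^2$. We determine the best possible worst-case estimate for the states on the boundary.

Later work on such functionals treats barrier methods (Prüfert and Schiela [15]) and Moreau–Yosida regularization (Clason, Ito and Kunisch [5]). Best uniform approximation by solutions of elliptic equations, without control bounds, was studied qualitatively in [2, 9, 11]. For $L^2$ tracking without control cost, algebraic rates are available; see Deckelnick and Hinze [6]. Logarithmic stability and its optimality are familiar in unique continuation [1, 12], where lower bounds for numerical methods are also known [3]. There, however, the set on which the error is small is prescribed. In $(\mathcal P)$ it depends on an unknown measure, which may charge the boundary. We know of no earlier sharp error bounds for $(\mathcal P)$.

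Let $\rho(x)$ be the distance from $x$ to the nearest corner, and put
$$\omega(x,\ell)=\frac1{\sqrt\ell+\ell\rho(x)},\qquad 
\mathcal Y_K=\{y_d:\ \|y_d\|_{C^2(\overline\Omega)}\le K,\ \bar\delta\ge1/K\}.$$

In Section 3 we show, for $y_d\in\mathcal Y_K$, that every $\varepsilon$-optimal state lies within $C\omega(x,|\log\varepsilon|)$ of $\bar y(x)$. No assumption on the active sets or the adjoint state is needed.

Section 4 derives the bound $|y_h(x)-\bar y(x)|\le C\omega(x,\log N)$. It then shows that, at each boundary point, this order is optimal in the worst case among deterministic algorithms based on point values.

In Section 5 we give one analytic target for which all discrete solutions converge only logarithmically, on all fine meshes. Facts about the discretization are collected in the Appendix.

## 2 Preliminary results

### 2.1 Regularity of state and adjoint state

Put $L=-\Delta+1$, $a(y,\varphi)=\int_\Omega(\nabla y\cdot\nabla\varphi+y\varphi)$, $d(x)=\operatorname{dist}(x,\Gamma)$ and $x_0=(\frac12,\frac12)$. The letters $c,C$ denote positive constants.

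We extend functions on $\overline\Omega$ evenly to the torus $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$. The fundamental solution $g$ of $L$ on $\mathbb T$ has a logarithmic singularity, and $|\nabla^jg(x)|\le C_j|x|^{-j}$ for $j\ge1$. The Neumann Green function is $G(x,z)=\sum g(x-(\pm z_1,\pm z_2))$, summed over the four choices of signs. The state, and the adjoint state of a measure $\mu$ on $\overline\Omega$, are
$$y_u=\int_\Gamma G(\cdot,z)u(z),\qquad p_\mu=\int G(\cdot,z)\,d\mu(z).$$
For $|u|\le2$ and $\|\mu\|\le1$, integration of the kernel bounds gives
$$|y_u|\le C,\quad|\nabla y_u|\le C|\log d|,\quad|\nabla^2y_u|\le C/d,\quad\|y_u\|_{W^{1,4}}+\|p_\mu\|_{W^{1,4/3}}\le C.\tag{1}$$
In particular, $y_u$ is bounded in $C^{1/2}$, and $p_\mu$ is bounded in $L^2(\Omega)$ and $L^1(\Gamma)$.

If $\Psi$ is a diffeomorphism of $\mathbb T$ with $\|\Psi-\mathrm{id}\|_{C^1}\le\tau\le\frac14$, then
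$$\|y_u\circ\Psi-y_u\|_{W^{1,4}}\le C\tau^{1/5},\qquad\|p_\mu\circ\Psi-p_\mu\|_{W^{1,4/3}}\le C\tau^{1/2}.\tag{2}$$
To see this, estimate the two terms separately within distance $2\tau$ of $\Gamma$ and its reflections, or of the pole of $g$. Elsewhere use the bounds on second derivatives.

Finally, for $\varphi\in W^{1,4/3}(\Omega)$ and $\psi\in W^{1,4}(\Omega)$,
$$a(y_u,\varphi)=\int_\Gamma u\varphi,\qquad a(\psi,p_\mu)=\int\psi\,d\mu,\qquad\int y_u\,d\mu=\int_\Gamma up_\mu.\tag{3}$$

### 2.2 Continuation of solutions

The first lemma is Vessella's estimate for analytic functions, combined with Cauchy estimates and a finite chain of discs.

**Lemma 1** ([18]). *Let $O\subset\mathbb R^2$ be a domain, $O_0\subset O$ compact and $\eta>0$. There are $C$ and $\alpha\in(0,1)$, depending only on these data, with the following property. Suppose $\Delta z=\lambda z$ and $|z|\le M$ in $O$, where $0\le\lambda\le1$. If $|z|\le\tau$ on a subset of $O_0$ of measure at least $\eta$, then $|z|\le C\tau^\alpha M^{1-\alpha}$ on $O_0$.*

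Write $x^t=x_0+t(x-x_0)$ and $r=|x-x_0|$. Define $\mathcal V_\pm f(x)=f(x)+\int_0^1M_\pm(x,t)f(x^t)\,dt$ with the Bessel kernels
$$M_+=\frac{r\,I_1(r\sqrt{1-t})}{2\sqrt{1-t}},\qquad M_-=-\frac{r\,J_1(r\sqrt{t(1-t)})}{2\sqrt{t(1-t)}}.$$
Both kernels are entire in $(x,t)$.

**Lemma 2** (Vekua [17]; see also [13]). *The operator $\mathcal V_+$ maps the harmonic functions in $\Omega$ bijectively onto the solutions of $Lk=0$ in $\Omega$. Its inverse is $\mathcal V_-$.*

We shall use the elementary bounds
$$d(x^{1-\tau})\ge\frac\tau2,\qquad\rho(x^{1-\tau})\ge\max\Big\{\rho(x),\frac\tau2\Big\},\qquad\int_0^1e^{-c\ell\tau(\tau+\rho(x))}d\tau\le C\omega(x,\ell).\tag{4}$$

**Lemma 3.** *Let $k=y_v$ with $|v|\le2$. If $\ell\ge1$ and $|k|\le C_0e^{-\alpha\ell}$ on $B(x_0,\frac14)$, then $|k(x)|\le C\omega(x,\ell)$ on $\overline\Omega$, with $C=C(C_0,\alpha)$.*

*Proof.* Put $\varphi=\mathcal V_-k$. The function $F=\partial_1^2\varphi-i\partial_1\partial_2\varphi$ is holomorphic, and $|F|$ is comparable to $|\nabla^2\varphi|$. By (1), $|F|\le C/d$. Moreover, $|\varphi|+|\nabla\varphi|+|F|\le Ce^{-\alpha\ell}$ on $\overline B(x_0,\frac18)$.

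Let $\mathfrak h$ be the harmonic measure of this disc in $\Omega$, extended by one on the disc. The boundary Harnack principle, with comparison function $z_1z_2$ at the corner $0$, gives $\mathfrak h\ge c\,d\rho$.

Fix $x\in\Omega$ and define $z$ by $x=z^{1-d(x)}$. Then $d(z)\ge d(x)/2$ and $\rho(z)\ge\rho(x)/2$. The function $z'\mapsto F((z')^{1-d(x)})$ is bounded by $C/d(x)$ on $\overline\Omega$. The two-constants theorem yields
$$|F(x)|\le\frac C{d(x)}\,e^{-c\ell d(x)\rho(x)}.$$
Taylor's formula and (4) now give
$$|\varphi(x)|\le Ce^{-\alpha\ell}+C\int_0^1\tau|F(x^{1-\tau})|\,d\tau\le C\omega(x,\ell).$$
Since $\omega(x^t,\ell)\le\omega(x,\ell)$, the same bound holds for $k=\mathcal V_+\varphi$. It extends to $\Gamma$ by continuity. □

### 2.3 A differential inequality on the torus

Put $\partial=\partial_1-i\partial_2$ and $\bar\partial=\partial_1+i\partial_2$. The next proof uses Carleman's weighted $L^1$ estimate [4].

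**Lemma 4.** *For every $C_0$ there are $m\in\mathbb N$ and $C$ such that the following holds. If $W\in C^1(\mathbb T;\mathbb C^4)$, $f\ge0$ and $|\bar\partial W|\le C_0|W|+f$, then*
$$\|W\|_{L^1(\mathbb T)}\le Cr^{-m}\big(\|W\|_{L^1(B(x,r))}+\|f\|_{L^1(\mathbb T)}\big)\qquad(x\in\mathbb T,\ 0<r\le1).$$

*Proof.* Fix $R\le\frac18$ with $16RC_0\le1$. We may assume $x=0$ and $r\le R$. All norms below are $L^1$ norms.

For $V\in C_c^1(B(0,4R)\setminus\{0\})$ and $j\in\mathbb N$, we have $z^{-j}V=(2\pi z)^{-1}*(z^{-j}\bar\partial V)$. Hence $\|z^{-j}V\|\le8R\|z^{-j}\bar\partial V\|$. Take $V=\chi W$, where the cutoff $\chi$ equals one for $r\le|z|\le3R$ and is supported in $r/2<|z|<4R$. Absorbing the term with $C_0$, we obtain
$$\|W\|_{B(0,2R)}\le C(2/3)^j\|W\|_{\mathbb T}+C_jr^{-j-1}\big(\|W\|_{B(0,r)}+\|f\|\big).\tag{5}$$

Call a set $O$ *controlled* if, for every $\theta>0$, there are $C,m$ independent of $W,f,r$ with
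$$\|W\|_O\le\theta\|W\|_{\mathbb T}+Cr^{-m}\big(\|W\|_{B(0,r)}+\|f\|\big).$$
By (5), $B(0,2R)$ is controlled. If $B(z,R)$ is controlled, so is $B(z,2R)$: apply (5) at $z$ with radius $R$, choosing first $j$ and then the parameter $\theta$ for $B(z,R)$. Finitely many steps show that $\mathbb T$ is controlled. Take $\theta=\frac12$. □

## 3 Stability of the control problem $(\mathcal P)$

In this section $y_d\in\mathcal Y_K$, and constants depend only on $K$. A solution $\bar u$ exists by weak compactness. Fix $u\in U_{ad}$ with $J(u)\le\bar\delta+\varepsilon$, where $\varepsilon>0$ is small, and set
$$v=u-\bar u,\qquad k=y_u-\bar y.$$

### 3.1 Optimality conditions

By the minimax theorem there is a measure $\mu$ with $\|\mu\|=1$ and
$$\int(y_{u'}-y_d)\,d\mu\ge\bar\delta\qquad\text{for all }u'\in U_{ad}.\tag{6}$$
This corresponds to the optimality system in [10, Theorem 6]. Let $p=p_\mu$.

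Equality holds in (6) for $\bar u$. Writing $\mu=\varsigma|\mu|$, we therefore have $\varsigma(\bar y-y_d)=\bar\delta$, and hence $\varsigma k\le\varepsilon$, $|\mu|$-almost everywhere. Also $\bar u=-\operatorname{sign}p$ where $p\ne0$ on $\Gamma$, so $\int\varsigma k\,d|\mu|=\int_\Gamma|pv|\ge0$ by (3). Consequently
$$\int_\Gamma|pv|\le\varepsilon,\qquad\int|k|\,d|\mu|\le2\varepsilon.\tag{7}$$

Inner variations give a third relation. It involves the polarized energy-momentum tensor
$$T(y,p)=\nabla y\otimes\nabla p+\nabla p\otimes\nabla y-(\nabla y\cdot\nabla p+yp)I.$$

**Lemma 5.** *Every $\zeta\in C^2(\mathbb T;\mathbb R^2)$ satisfies*
$$\Big|\int_{\mathbb T}T(k,p):\nabla\zeta\Big|\le C\varepsilon^{1/3}\|\zeta\|_{C^2}.$$

*Proof.* By averaging, we may assume that $\zeta$ commutes with the four reflections, and it suffices to integrate over $\Omega$. Let $\|\zeta\|_{C^2}\le1$. For small $|t|$, the map $\Phi_t=\mathrm{id}+t\zeta$ is a diffeomorphism that preserves $\overline\Omega$ and each side. Thus $u\circ\Phi_t\in U_{ad}$, and (6) gives
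$$A(t):=\int(y_{u\circ\Phi_t}-y_d)\,d\mu-\int(y_u-y_d)\circ\Phi_t\,d\mu\ge-\varepsilon.$$
Put $p_t=p\circ\Phi_t^{-1}$. By (3) and a change of variables,
$$\int y_{u\circ\Phi_t}\,d\mu=\int_\Gamma up_t\,(1-t\operatorname{div}_\Gamma\zeta)+O(t^2),$$
$$\int y_u\circ\Phi_t\,d\mu=a(y_u\circ\Phi_t,p)=\int_\Gamma up_t+t\int_\Omega T(y_u,p_t):\nabla\zeta+O(t^2).$$
The terms $\int_\Gamma up_t$ cancel. In the remaining terms we replace $p_t$ by $p$, using (2). This gives $A(t)=t\Lambda(u)+O(|t|^{3/2})$, where
$$\Lambda(u)=\int\zeta\cdot\nabla y_d\,d\mu-\int_\Omega T(y_u,p):\nabla\zeta-\int_\Gamma up\operatorname{div}_\Gamma\zeta.$$
The choices $t=\pm\varepsilon^{2/3}$ yield $|\Lambda(u)|\le C\varepsilon^{1/3}$. The same holds for $\bar u$. Subtract and use (7). □

### 3.2 The product of state error and adjoint state

We show that the products of $k$, $p$ and their gradients nearly solve a Cauchy–Riemann system on the whole torus. The last product below is a polarized Hopf differential.

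**Lemma 6.** *There is $\alpha>0$ such that $\int_\Omega|kp|\le C\varepsilon^\alpha$.*

*Proof.* • *The system.* Put $X=(kp,\ k\partial p,\ p\partial k,\ \partial k\,\partial p)$. In the sense of distributions on $\mathbb T$,
$$\begin{aligned}
\bar\partial X_1&=\overline{X_2+X_3},&\bar\partial X_2&=\bar\partial k\,\partial p+X_1+E_2,\\
\bar\partial X_3&=\bar\partial p\,\partial k+X_1+E_3,&\bar\partial X_4&=X_2+X_3+E_4.
\end{aligned}$$
Here $E_4=(\operatorname{div}T)_1-i(\operatorname{div}T)_2$ with $T=T(k,p)$. The distributions $E_2,E_3$ are even. By (3), they act on even test functions $\varphi$ as $-4\int k\varphi\,d\mu$ and $-4\int_\Gamma pv\varphi$.

Since $|\bar\partial k\,\partial p|=|X_4|$, relation (7) and Lemma 5 give
$$\bar\partial X=F+E,\qquad|F|\le C|X|,\qquad|\langle E,\varphi\rangle|\le C\varepsilon^{1/3}\|\varphi\|_{C^2}.$$
Mollify at scale $\tau=\varepsilon^{1/15}$. By (1) and (2), this changes $X$ and $|X|$ by at most $C\tau^{1/5}$ in $L^1$. The mollification of $E$ is bounded by $C\varepsilon^{1/3}\tau^{-4}=C\tau$. Lemma 4 therefore yields a fixed $m$ with
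$$\|X\|_{L^1(\mathbb T)}\le Cr^{-m}\big(\|X\|_{L^1(B(x,r))}+\varepsilon^{1/75}\big)\qquad(x\in\mathbb T,\ 0<r\le1).\tag{8}$$

• *A boundary set on which $p$ is small.* Define $M,r,\lambda$ by
$$M=m+1,\qquad r^M=\varepsilon^{1/75},\qquad\lambda^{3M+1}=r.$$
If $\|k\|_{H^1(\Omega)}^2=\int_\Gamma kv\le\lambda$, the assertion follows from the Cauchy–Schwarz inequality.

Otherwise, since $k$ and $v$ are bounded, there is a set $\Sigma$ of length at least $c\lambda$ on which $|k|,|v|\ge2c_1\lambda$. We may assume that it lies in the side $x_2=0$.

Split $p=p'+p''$, where $p'$ belongs to the restriction of $\mu$ to $\{|k|\ge c_1\lambda\}$. By (7),
$$\|p'\|_{W^{1,4/3}}+\int_\Sigma|p''|\le C\varepsilon/\lambda.$$
After discarding half of $\Sigma$, we have $|p''|\le C\varepsilon\lambda^{-2}$ on $\Sigma$.

As $k$ is bounded in $C^{1/2}$, the measure generating $p''$ stays at distance at least $c\lambda^2$ from $\Sigma$, and so do its reflections. Within distance $2r$ of $\Sigma$ we thus have $Lp''=0$ and $|\nabla^Mp''|\le C\lambda^{-2M}$.

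• *Vanishing of high order.* Some interval of length $r$ meets $\Sigma$ in a set of length at least $c\lambda r$. It contains $M$ points of $\Sigma$ at mutual distances at least $c\lambda r/M$. Let $x$ be one of them.

At these points, the Taylor polynomial of $p''(\cdot,0)$ of degree $M-1$ about $x$ is bounded by $C\lambda^{-2M}r^M$. Lagrange interpolation gives
$$r^j|\partial_1^jp''(x)|\le C\lambda^{-3M}r^M\qquad(0\le j<M).$$
Since $p''$ is even in $x_2$ and $\partial_2^2p''=p''-\partial_1^2p''$, this bound holds for all derivatives of order $j<M$. By Taylor's formula, $|p''|+r|\nabla p''|\le C\lambda^{-3M}r^M$ on $B(x,r)$. Hence
$$\|X\|_{L^1(B(x,r))}\le C\|p\|_{W^{1,4/3}(B(x,r))}\le C\lambda^{-3M}r^M.$$
Now (8) gives $\|X\|_{L^1(\mathbb T)}\le Cr\lambda^{-3M}=C\lambda$, and $\lambda$ is a fixed positive power of $\varepsilon$. □

### 3.3 Result for $(\mathcal P)$

**Theorem 1.** *For every $y_d\in C^2(\overline\Omega)$, problem $(\mathcal P)$ has exactly one solution. If $y_d\in\mathcal Y_K$, $0<\varepsilon\le\frac12$, $u\in U_{ad}$ and $J(u)\le\bar\delta+\varepsilon$, then*
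$$|y_u(x)-\bar y(x)|\le C(K)\,\omega(x,|\log\varepsilon|)\qquad(x\in\overline\Omega).$$

*Proof.* By (1), we may assume that $\varepsilon$ is small. Let $w_\tau$ be an even mollification of $\bar y-y_d$ at scale $\tau$. Then
$$\frac1K\le\int(\bar y-y_d)\,d\mu\le C\tau^{1/2}+\int_\Omega p\,Lw_\tau\le C\tau^{1/2}+C\tau^{-2}\|p\|_{L^1(\Omega)}.$$
Thus $\|p\|_{L^1}\ge c$. Since $\|p\|_{L^2}\le C$, the set $\{|p|\ge c,\ d\ge c\}$ has measure at least $c$, after decreasing $c$. By Lemma 6, $|k|\le C\varepsilon^\alpha$ on half of this set.

Lemma 1 carries the bound to $B(x_0,\frac14)$ with a smaller exponent, and Lemma 3 proves the estimate. Letting $\varepsilon\to0$ gives uniqueness when $\bar\delta>0$. If $\bar\delta=0$, the optimal state equals $y_d$. □

## 4 Numerical approximation

### 4.1 Error estimate for $(\mathcal P_h)$

**Theorem 2.** *Let $y_d\in\mathcal Y_K$ and $N\ge2$. Every solution of $(\mathcal P_h)$ satisfies*
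$$|y_h(x)-\bar y(x)|\le C(K)\,\omega(x,\log N)\qquad(x\in\overline\Omega).$$

*Proof.* Lemma A.1 (i) and (ii) give $\delta_h\le\bar\delta+Ch^{1/4}$. Part (i) and the Hölder continuity of $y_{u_h}-y_d$ give $J(u_h)\le\delta_h+Ch^{1/4}$. For large $N$, apply Theorem 1 with $\varepsilon=Ch^{1/4}$ and use (i) again. For bounded $N$ it suffices that the states are bounded. □

### 4.2 A lower bound for all algorithms

By an *algorithm with $n$ evaluations* we mean a deterministic procedure that evaluates $y_d$ at $n$ points and returns a number. It may choose the points adaptively and may also evaluate derivatives there. As usual in information-based complexity [16], we construct two inputs that it cannot distinguish.

**Theorem 3.** *For every integer $r\ge2$ there are $K,c,n_0>0$ with the following property. Let $n\ge n_0$ and $x\in\Gamma$. For every algorithm with $n$ evaluations there is $y_d\in C^\infty(\overline\Omega)$, with $\|y_d\|_{C^r}\le K$ and $\bar\delta\ge1$, for which the output differs from $\bar y(x)$ by at least $c\,\omega(x,\log n)$.*

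*Proof.* • *A state concentrated near the boundary.* By symmetry, let $x=(\rho,0)$ with $\rho=\rho(x)$. Put $\ell=\log n$, $w=\omega(x,\ell)$, $\Lambda=8(r+1)\ell$ and
$$F(z)=\frac{w\,e^{i\Lambda(z^2-\rho^2)}}{1-i(z-\rho)/w},\qquad z=z_1+iz_2.$$
On $\overline\Omega$, the denominator has modulus at least $\max\{1,|z-\rho|/w\}$. Therefore
$$|F(z)|\le we^{-2\Lambda z_1z_2},\qquad|F'(z)|\le2\Lambda w(\rho+w)+1\le C,\qquad F(\rho)=w.$$
By (4), $\mathcal V_+(\operatorname{Re}F)(x)=w+O(w^2)$. For large $n$, a fixed small multiple $k$ of $\mathcal V_+(\operatorname{Re}F)$ is thus the state of an admissible control, and
$$k(x)\ge cw,\qquad|k|\le1,\qquad\sigma:=\sup_{B(x_0,1/4)}|k|\le Cn^{-r-1}.$$

• *An optimality criterion.* We use a case of the classical enclosure criterion [2, 11]. Let $y^*$ be an admissible state with $|y_d-y^*|\le\delta$. Suppose that $y_d-y^*$ equals $\delta$ on one circle about $x_0$ in $\Omega$, and $-\delta$ on another. Then $y^*=\bar y$.

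Indeed, $\bar y-y^*$ is nonnegative on the first circle and nonpositive on the second. Both circular means are positive multiples of its value at $x_0$. It therefore vanishes on the circles, inside them, and by analyticity everywhere.

• *Two targets.* Fix $e\in C_c^\infty(B(x_0,\frac15))$, radial about $x_0$, with $|e|\le1$. Let $e=1$ on one annulus and $e=-1$ on another. For $y_d=e$ we have $\bar y=0$ and $\bar\delta=1$.

Run the algorithm on $e$. Each annulus contains a closed concentric annulus of width $c/n$ without evaluation points. Choose a smooth $\psi$ supported in these two annuli and equal to one on their middle circles, with $0\le\psi\le1$ and $\|\psi\|_{C^r}\le Cn^r$. Put
$$\tilde e=e+\psi(k+\sigma e).$$
Interior estimates for $k$ give $\|\tilde e-e\|_{C^r}\le C/n$. The function
$$\tilde e-k=(1+\sigma\psi)e-(1-\psi)k$$
has modulus at most $1+\sigma$ and equals $\pm(1+\sigma)$ on the two circles. Thus the optimal state for $\tilde e$ is $k$.

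The targets agree near every evaluation point, so they produce the same output. One of the two errors is at least $k(x)/2$. □

**Remark 1.** Problem $(\mathcal P_h)$ uses $(N+1)^2$ values of $y_d$. Theorem 2 is therefore sharp at every boundary point, and the worst-case order in $C(\overline\Omega)$ is exactly $(\log N)^{-1/2}$. Adaptivity, higher-order elements or regularization cannot improve it with polynomially many evaluations. Theorem 1 is sharp on $\Gamma$ even for the single target $e$, since $\|k-e\|_{C(\overline\Omega)}\le1+1/n$ for large $n$.

## 5 A particular target

The target in Theorem 3 depends on $n$. We now give a fixed one.

### 5.1 Construction

Let $1/s\ge16$ be an integer and $\xi=(x-x_0)/s$. We identify points with their $\xi$-coordinates. Define
$$Q=\xi_1^6+\xi_2^6+3(\xi_1^4-\xi_1^2\xi_2^2+\xi_2^4)-1,\qquad A=(8\xi_1^2-1)^2+(8\xi_2^2-1)^2,$$
$$y_d=\frac{A-Q^6}{A+Q^6}.\tag{9}$$

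The radial derivative of $Q$ is positive for $\xi\ne0$. Hence $D=\{Q<0\}$ is star-shaped, with a regular analytic boundary $\gamma\subset(-1,1)^2$. The zero set $\mathcal A$ of $A$ consists of four points of $D$. Thus $y_d$ is analytic on $\mathbb R^2$, and on $\overline\Omega$
$$1-y_d\asymp\operatorname{dist}(\cdot,\gamma)^6,\qquad1+y_d\asymp\operatorname{dist}(\cdot,\mathcal A)^2.\tag{10}$$
From now on, $c$ and $C$ may depend on $s$. *Symmetric* means invariant under the eight symmetries of the square.

If $J(u)\le1$, then $y_u\ge0$ on $\gamma$ and $y_u\le0$ on $\mathcal A$. The strong maximum principle and analyticity force $y_u=0$. Consequently
$$\bar u=0,\qquad\bar y=0,\qquad\bar\delta=1.$$

At a node, $\xi_i=n/(2N)$ with $n\in\mathbb Z$, so $|8\xi_i^2-1|=|2n^2-N^2|/N^2\ge h^2$. Therefore
$$ch^4\le\sigma:=\min_{\text{nodes}}(1+y_d)\le Ch^2.\tag{11}$$
The minimum is attained at a node $b_h$ within distance $Ch$ of some $b\in\mathcal A$.

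Put $\beta=1-\delta_h$. The zero control shows that $\beta\ge0$. By (10),
$$y_h(b_h)\le\sigma-\beta,\qquad y_h\ge\beta-Ch^6\ \text{ at nodes within two mesh widths of }\gamma.\tag{12}$$
If $\beta\ge Ch^6$, the discrete maximum principle gives $y_h(b_h)\ge0$. In either case, for large $N$,
$$0\le\beta\le Ch^2.\tag{13}$$

### 5.2 Auxiliary results

By (12), a good discrete state must be large on $\gamma$ and small on $\mathcal A$. The ideal profile solves the Dirichlet problem in $D$ with constant data. The next lemma limits how well polynomials can imitate that profile. Its proof uses a singular point of the complexified curve. For related obstructions to continuing solutions of Dirichlet problems, see Ebenfelt [7].

**Lemma 7.** *There is an absolute constant $B>1$ such that every symmetric polynomial $W(\xi)$ of degree at most $m$, $m\ge1$, satisfies*
$$s^2\le B^m\Big(\|W-1\|_{L^1(\gamma)}+\max_{[-1,1]^2}|\Delta_\xi W-s^2W|\Big),\tag{14}$$
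$$\|W\|_{C^4([-2,2]^2)}\le B^m\max_{[-1/4,1/4]^2}|W|.\tag{15}$$

*Proof.* On a fixed bounded complex set, a polynomial of degree $O(m)$ is bounded by $C^m$ times its $L^1$ norm on a fixed real interval, or square in two variables. The same holds for derivatives of fixed order. This follows by Legendre expansion and proves (15).

Put $U=1+\xi_1^2$ and $V=1+\xi_2^2$. Then $Q=U^3+V^3-3UV$, and $W-1=R(U,V)$ for a polynomial with $R(U,V)=R(V,U)$. The parametrization of the folium of Descartes,
$$U(t)=\frac{3t}{1+t^3},\qquad V(t)=\frac{3t^2}{1+t^3},$$
describes a regular arc of $\gamma$ for $1\le t\le\frac54$.

Let $f(t)=R(U(t),V(t))$. Since $(1+t^3)^mf$ is a polynomial of degree at most $3m$,
$$|f(0)|+|f'(0)|+|f''(0)|\le C^m\|W-1\|_{L^1(\gamma)},$$
with $C$ absolute. With $R$ and its derivatives evaluated at $(0,0)$, symmetry gives
$$f(0)=R,\qquad f'(0)=3R_U,\qquad f''(0)=9R_{UU}+6R_U.$$
At the complex point $\xi=(i,i)$, where $U=V=0$, we have
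$$\Delta_\xi W-s^2W=-s^2+4R_U-8R_{UU}-s^2R.$$
The left side is bounded by $C^m$ times its maximum modulus on $[-1,1]^2$. This proves (14). □

As in (6), there is a measure $\mu_h=\mu_h^+-\mu_h^-$ on the nodes with $\|\mu_h\|=1$ and $\int(S_hu-y_d)\,d\mu_h\ge\delta_h$ on $U_h\cap U_{ad}$. By averaging, we choose it symmetric. Define $p_h\in V_h$ by $a(\varphi,p_h)=\int\varphi\,d\mu_h$ for all $\varphi\in V_h$.

Every solution $u_h$, symmetric or not, minimizes $\int_\Gamma p_hu$ over $U_h\cap U_{ad}$. Its state satisfies $y_h-y_d=\pm\delta_h$ on $\operatorname{supp}\mu_h^\pm$. By Theorem 2, $y_h\to0$ uniformly. Hence $\operatorname{supp}\mu_h^+$ approaches $\mathcal A$ and $\operatorname{supp}\mu_h^-$ approaches $\gamma$.

At the nodes, write $p_h=\sum_{j=0}^Np_j(x_2)\cos j\pi x_1$. Lemma A.1 (iii) bounds $p_h$ in $L^2(\Omega)$. There is thus a grid line $x_2=t_0\in[\frac12-2s,\frac12-s]$ with $|p_j(t_0)|\le C$ for all $j$. For large $N$, Lemma A.2 gives
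$$|p_j(0)|\le Ce^{-cj}.\tag{16}$$

**Lemma 8.** *If $s$ is sufficiently small, then $\max_j|p_j(0)|\ge N^{-2/s}$ for all large $N$.*

*Proof.* Let $Z$ solve $\Delta_\xi Z=s^2Z$ in $D$, with $Z=1$ on $\gamma$. By symmetry, it has the same value $Z_0>0$ at all points of $\mathcal A$.

For small $s$, the solution $Z$ extends to a neighbourhood of $\overline D$ that is independent of $s$. To see this, replace $s^2$ by a small complex parameter $\lambda$. The solution is holomorphic in $\lambda$, so it satisfies $(\Delta_\xi+\Delta_\lambda)Z=\lambda Z$ in four real variables. By Morrey and Nirenberg [14], solutions of strongly elliptic systems with analytic coefficients, boundary and Dirichlet data extend analytically across the boundary. Apply this along the compact set $\gamma\times\{0\}$.

Within this neighbourhood, fix dilates $D\Subset D_1\Subset D_2\Subset D_3\Subset(-1,1)^2$ of $D$. Choose $\chi\in C_c^\infty(D_3)$ with $\chi=1$ on $D_2$. Suppose now that the assertion fails for arbitrarily large $N$.

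• *The adjoint state is small outside $D$.* By symmetry, $|p_h|\le(N+1)N^{-2/s}\le h^5$ on $\Gamma$. For grid values $t\le\frac12-3s$ we have $1-t/t_0\ge2s$, so Lemma A.2 gives $|p_j(t)|\le Ch^4$.

By Lemma A.1 (iii), the function $p=p_{\mu_h}$ has $L^2$ norm at most $Ch$ on the disc $|\xi-(0,-4)|\le\frac12$. In $(-6,6)^2\setminus\overline{D_1}$ it is bounded by $C$ and solves $\Delta_\xi p=s^2p$. Lemma 1 yields $|p|\le Ch^\alpha$ on $D_3\setminus D_2$, where $\alpha\in(0,\frac13]$ is **independent of $s$**. Thus
$$\int Z\,d\mu_h=\int_\Omega p\,L(\chi Z)=O(h^\alpha).\tag{17}$$

• *The size of $\beta$.* From $\delta_h=\int(y_h-y_d)\,d\mu_h$ we obtain
$$\beta=\int(1+y_d)\,d\mu_h^++\int(1-y_d)\,d\mu_h^--\int_\Gamma p_hu_h.\tag{18}$$
The last term is $O(h^5)$. By (13), the first two are $O(h^2)$. Put $m_+=\|\mu_h^+\|$. Then (10) and Hölder's inequality give
$$\int Z\,d\mu_h=Z_0m_+-(1-m_+)+O(h^{1/3}).$$
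Together with (17), this shows $m_+=(1+Z_0)^{-1}+O(h^\alpha)$. By (18) and (11), $\beta\ge\sigma(m_+-Ch)\ge ch^4$. Hence (12) becomes
$$\frac{y_h(b_h)}\beta\le Z_0+Ch^\alpha,\qquad\frac{y_h}\beta\ge1-Ch^2\ \text{ at nodes within two mesh widths of }\gamma.\tag{19}$$

• *Polynomial approximation.* By averaging, choose $y_h$ symmetric. Let $\tilde y$ and $r_0$ be as in Lemma A.3, with $\tilde y$ also symmetrized. Assume $s\le r_0/4$, and put
$$m=\Big\lceil\frac{9\log N}{\log(r_0/(2s))}\Big\rceil,\qquad\theta=\frac{9\log B}{\log(r_0/(2s))}.$$
Then $B^m\le BN^\theta$. Since $\alpha$, $B$ and $r_0$ do not depend on $s$, we may assume that $s$ is so small that $\theta<\alpha$.

Let $W$ be the Taylor polynomial of $\tilde y/\beta$ of degree $m$ at $x_0$. For $\xi\in[-2,2]^2$,
$$|W-\tilde y/\beta|\le C(2s/r_0)^m/\beta\le Ch^5.$$
Therefore $|W-y_h/\beta|\le Ch^5$ at the nodes in this square, and $|L_hW|\le Ch^3$ on $[-1,1]^2$.

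Set $H=1+\max_{[-1,1]^2}|W|$ and $\eta=h^{1-\theta}H$. From (15), (19) and the consistency of $L_h$ we get
$$W\ge1-C\eta\ \text{ on }\gamma,\qquad W(b)\le Z_0+C(h^\alpha+\eta),\qquad\max_{[-1,1]^2}|\Delta_\xi W-s^2W|\le C\eta.$$

• *The contradiction.* Let $\mathcal K$ be the Poisson kernel of $-\Delta_\xi+s^2$ in $D$. Then
$$(W-Z)(\xi)=\int_\gamma\mathcal K(\xi,\cdot)(W-1)+O(\eta).$$
For $\xi$ in a compact subset of $D$, the kernel lies between two positive constants, by Hopf's lemma. Taking $\xi=b$ and using the one-sided bound on $\gamma$, we find
$$\|W-1\|_{L^1(\gamma)}\le C(h^\alpha+\eta).$$
The same representation now gives $|W|\le C(1+\eta)$ on $[-\frac14,\frac14]^2\subset D$. By (15),
$$H\le CN^\theta(1+h^{1-\theta}H).$$
As $2\theta<1$, it follows that $H\le CN^\theta$ and $\eta\le Ch^{1-2\theta}$. Finally, (14) yields
$$s^2\le C(h^{\alpha-\theta}+h^{1-3\theta}).$$
Since $\theta<\alpha\le\frac13$, the right side tends to zero, a contradiction. □

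### 5.3 Result for $(\mathcal P_h)$

**Theorem 4.** *Let $y_d$ be given by (9), with $1/s$ a sufficiently large integer. Then $\bar u=0$ and $\bar y=0$. For all sufficiently large $N$, every solution of $(\mathcal P_h)$ has the following properties.*

1. *The values satisfy $0\le\bar\delta-\delta_h\le Ch^2$.*
2. *On all but at most $C\log N$ boundary edges, $u_h\equiv1$ or $u_h\equiv-1$. In particular, $\|u_h-\bar u\|_{L^1(\Gamma)}\ge4-Ch\log N$.*
3. *Let $O$ be a closed disc that is centred on $\Gamma$ and contains no corner. For $N\ge N_O$,*
$$\frac{c_O}{\log N}\le\max_{O\cap\overline\Omega}|y_h-\bar y|\le\frac{C_O}{\log N}.$$

*Proof.* The first assertion is (13).

Let $e_i\in U_h$ be the hat function at $(ih,0)$, $0<i<N$. Then $\int_\Gamma p_he_i=hP(ih)$, where
$$P(t)=\sum_{j=0}^N\frac{2+\cos j\pi h}3\,p_j(0)\cos j\pi t.$$
Since $u_h$ minimizes $\int_\Gamma p_hu$, we have $u_h(ih,0)=-\operatorname{sign}P(ih)$ whenever $P(ih)\ne0$.

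By (16), $|P|\le C$ in a complex strip of fixed width around the real axis. By Lemma 8, $\max_{[0,1]}|P|\ge\frac16N^{-2/s}$. Map the strip onto the unit disc, sending a point where this maximum is attained to the origin. The image of $[0,1]$ lies in a fixed smaller disc. Jensen's formula therefore shows that $P$ has at most $C\log N$ zeros in $[0,1]$.

On an edge containing neither a zero nor a corner, $u_h$ is identically $1$ or $-1$. The symmetry of $p_h$ gives the same conclusion on the other sides. This proves the second assertion.

It follows that $u_h$ is identically $1$ or $-1$ on a boundary interval of length $2w\ge c_O/\log N$ near the centre of $O$. We may assume that the disc with this interval as diameter lies in $O$ and meets no other side. Let $\chi\ge0$ be a fixed radial bump function, rescaled to that disc. Then $\partial_\nu\chi=0$ and $\|L\chi\|_{L^1}\le C$, so
$$cw\le\Big|\int_\Gamma u_h\chi\Big|=\Big|\int_\Omega y_{u_h}L\chi\Big|\le C\max_{O\cap\overline\Omega}|y_{u_h}|.$$
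Lemma A.1 (i) gives the lower bound in the third assertion. The upper bound is Theorem 2. □

**Remark 2.** The exact state and control in Theorem 4 belong to the discrete spaces, and the control lies strictly between its bounds. The theorem concerns exact solutions of the linear program, so rounding errors play no role. For this particular target we have not determined the order at the corners. Its error in $C(\overline\Omega)$ lies between $c/\log N$ and $C/\sqrt{\log N}$.

## A Properties of the discretization

**Lemma A.1.** *Let $u\in U_{ad}$ and $\|\mu\|\le1$.*

(i) $\|S_hu-y_u\|_{C(\overline\Omega)}\le Ch^{1/4}$.

(ii) *There is $\Pi u\in U_h\cap U_{ad}$ with $\|y_{\Pi u}-y_u\|_{C(\overline\Omega)}\le Ch^{1/4}$.*

(iii) *The Galerkin approximation of $p_\mu$ has $L^2$ error at most $Ch$.*

*Proof.* We use standard finite element estimates [8]. Let $z\in H^{1+t}(\Omega)$, $t\in\{\frac14,1\}$, and let $z_h$ be its Ritz projection. Duality gives $\|z-z_h\|_{L^2}\le Ch^{1+t}\|z\|_{H^{1+t}}$. Nodal interpolation and an inverse estimate then give $\|z-z_h\|_{C(\overline\Omega)}\le Ch^t\|z\|_{H^{1+t}}$.

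By (1), $y_u$ is bounded in $H^{5/4}$, which proves (i). For (iii), take $t=1$ and let $Lz=f\in L^2$, $\partial_\nu z=0$. Testing the error with $f$ gives $\int(z-z_h)\,d\mu=O(h\|f\|_{L^2})$.

For (ii), put $\Pi u=\sum_ie_i\int_\Gamma ue_i/\int_\Gamma e_i$, summing over all boundary hat functions. This operator is self-adjoint and preserves the bounds. Hence
$$|y_u(x)-y_{\Pi u}(x)|\le\|(1-\Pi)G(x,\cdot)\|_{L^1(\Gamma)}\le Ch|\log h|.\qquad\square$$

Let $\Delta_i$ be the second difference quotient in $x_i$, and let $M_i=1+h^2\Delta_i/6$. At interior nodes the discrete state equation is $L_hy=0$, where
$$L_h=-\Delta_1M_2-\Delta_2M_1+M_1M_2.$$
This operator is consistent: $|L_hf-Lf|\le Ch^2\|f\|_{C^4}$, with the norm taken over the square spanned by the stencil. Its off-diagonal coefficients are negative and its coefficients sum to one. The discrete maximum principle follows.

**Lemma A.2.** *Write $z\in V_h$ at the nodes as $\sum_{j=0}^Nz_j(x_2)\cos j\pi x_1$. Let $t_0\in(0,1]$ be a grid value. Suppose that $a(z,\varphi)=0$ for the basis functions $\varphi$ of all nodes with $x_2<t_0$. Then, for grid values $0\le t<t_0$,*
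$$|z_j(t)|\le2|z_j(t_0)|e^{-cj(t_0-t)},\qquad|z_j(t)|\le|z_j(0)|^{1-t/t_0}|z_j(t_0)|^{t/t_0}.$$

*Proof.* The discrete cosines diagonalize the one-dimensional stiffness and mass matrices simultaneously, with generalized eigenvalues
$$\nu_j=\frac6{h^2}\,\frac{1-\cos j\pi h}{2+\cos j\pi h}\asymp j^2.$$
Put $q=(1+\nu_j)h^2\le13$ and $Y_i=z_j(ih)$. The equations become
$$(1-q/6)(Y_{i+1}+Y_{i-1})=2(1+q/3)Y_i\quad(0\le i<t_0/h),\qquad Y_{-1}:=Y_1.$$
If $q=6$, then $z_j(t)=0$ for $t<t_0$. Otherwise
$$|z_j(t)|=|z_j(0)|\cosh\lambda_jt\quad(t\le t_0),\qquad\cosh\lambda_jh=\frac{1+q/3}{|1-q/6|}\ge1+\frac q{13}.$$
Thus $\lambda_j\ge cj$, which gives the first inequality. The second follows from the logarithmic convexity of $\cosh$. □

**Lemma A.3.** *There are absolute constants $r_0\in(0,\frac14)$ and $c,C>0$ with the following property. For large $N$ and $u\in U_{ad}$, there is an entire function $\tilde y$ on $\mathbb C^2$, real on $\mathbb R^2$, with $L_h\tilde y=0$. It is bounded by $C$ on the polydisc of radius $r_0$ about $x_0$, and $|\tilde y-S_hu|\le Ce^{-c\sqrt N}$ at the nodes in $[\frac14,\frac34]^2$.*

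*Proof.* By linearity and symmetry, we may assume that $u$ is supported on the side $x_2=1$. Apply Lemma A.2 to $z=S_hu$ with $t_0=1$. By Lemma A.1 (i), $|z_j(1)|\le C$. For $j\le\sqrt N$ we have $q<6$, so $z_j(t)=z_j(0)\cosh\lambda_jt$. Define
$$\tilde y(x)=\sum_{j\le\sqrt N}z_j(1)\cos(j\pi x_1)\,\frac{\cosh\lambda_jx_2}{\cosh\lambda_j}.$$
Each term is annihilated by $L_h$. On the polydisc, the $j$-th term is bounded by $Ce^{j\pi r_0-cj(1/2-r_0)}$, which is summable for small $r_0$. Lemma A.2 bounds the omitted terms at the nodes in $[\frac14,\frac34]^2$. □
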